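# Randomized reversal of unitary inputs with few ancillas and nearly optimal query count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gate $U$ of dimension $d$ can carry $m=d^2-1$ real arguments. Circuits of logarithmic width are known to be universal for diagonal encodings, which can be undone by permuting their entries. For a general gate, quantum signal processing calls for $U^\dagger$. Building it from forward queries takes $\Omega(d^2)$ queries, and the exact circuits that attain this order use a large memory. We show that a constant number of ancilla qubits brings the exponent arbitrarily close to 2. For every $2\le a\le d$, a circuit with $\mathcal O(a)$ ancillas and $\mathcal O(d^2(d/\eta)^{1/a}\log(d/\varepsilon))$ forward queries implements $U^\dagger$ with error $\varepsilon$, with probability $1-\eta$ over one random gate. It needs no controlled queries, measurements or resets, and it restores its ancillas. With $\mathcal O(\log(d/\varepsilon))$ ancillas, one fixed circuit works for all $U$ using $\mathcal O(d^2\log(d/\varepsilon))$ queries. As a consequence, single-qubit re-uploading circuits can be run on the transition probabilities of a black-box gate with nearly $m$ queries per upload. We count queries and qubits, and allow arbitrary gates between queries.

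## Introduction

Data re-uploading circuits represent functions by alternating a gate that carries the input with gates that do not [1]. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko [2] proved that fixed encoding gates on one qubit suffice for all continuous functions on the cube that are bounded by one. They also proved universality on $\mathcal O(\log m)$ qubits when the $m$ arguments arrive together, as the entries of a diagonal gate. As the next goal, they proposed a version of quantum signal processing (QSP) whose input is a general black-box operation, such as a time evolution.

Their diagonal construction uses the known eigenbasis. Permuting the diagonal entries produces the gate with reversed arguments, and unwanted coordinates then cancel. For a general gate $U$, the standard tools [3] need $U^\dagger$ for the same purpose, and a physical process does not supply it. We therefore ask how few qubits suffice to reverse an unknown gate efficiently.

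The two extremes have been studied. With unrestricted memory, an exact inverse takes $\Theta(d^2)$ queries [4–7], and constant error does not lower this order [8]. The circuit of Ref. [5] stores $d-1$ copies of the register, which is exponentially many qubits in the size of the gate. Without ancillas, randomized refocusing is possible [9], and a recent phase sweep achieves it with $\mathcal O(\log(1/\varepsilon))$ queries in each fixed dimension [10]. The estimates below give about $d^3$ queries for that sweep.

In this work we show that nearly the optimal query count is available with almost no memory; see Table I. A constant number of ancillas gives any exponent above 2, and logarithmically many give the optimum up to one logarithm. The method is a dimension reduction: an exact inverter for a *small* dimension $a$ drives an inverter for *every* dimension $d\ge a$. We then apply it to the model of Ref. [2].

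| Reference | Ancilla qubits | Queries | Guarantee |
|---|---|---|---|
| Refocusing [9] | 0 | doubly exponential in $d$ | random gates |
| Phase sweep [10] | 0 | $\tilde{\mathcal O}(d^3/\eta)$, by the estimates below | one random gate |
| Amplitude amplification [5] | $\mathcal O(d\log d)$ | $\approx\pi d^2/2$ | exact |
| Optimal circuits [6, 7] | unrestricted | $d^2+d-1$ | exact |
| Lower bound [8] | any | $\Omega(d^2)$ | constant error |
| **Theorem 1** | $2a+\mathcal O(\log a)$ | $\mathcal O(d^2(d/\eta)^{1/a}\log(d/\varepsilon))$ | one random gate |
| **Corollary 1** | $\mathcal O(\log(d/\varepsilon))$ | $\mathcal O(d^2\log(d/\varepsilon))$ | fixed circuit, all $U$ |

*Table I. Reversing an unknown gate of dimension $d$ while restoring the ancillas. The error is $\varepsilon$ and the failure probability is $\eta$.*

## Background on reversing a gate

Throughout, $\Vert\cdot\Vert$ is the operator norm and $U\in SU(d)$ with $d\ge2$. A global phase of $U$ would only multiply our circuits by a phase.

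**Definition 1 (Inversion).** A circuit with $r$ ancillas and $L$ queries is a product
$$\mathcal C(U)=G_L(U\otimes I)G_{L-1}\cdots G_1(U\otimes I)G_0$$
on $\mathbb C^d\otimes(\mathbb C^2)^{\otimes r}$, where the unitaries $G_j$ do not depend on $U$. Let $J\psi=\psi\otimes|0\rangle$. The circuit *inverts $U$ with error $\varepsilon$* if
$$\Vert\mathcal C(U)J-JU^\dagger\Vert\le\varepsilon .$$

This definition counts all the memory, and it lets later calls reuse the ancillas. In contrast, learning $U$ by tomography takes $\mathcal O(d^2/\varepsilon)$ queries [11], but leaves a classical record of about $d^2$ numbers.

We use two known ingredients. The first is the exact inverter of Chen, Mo, Liu, Zhang and Wang [5]. We place one query in front of it, so that it computes the identity. Appendix B derives the following form, including the bound on the memory.

**Lemma 1 (Exact identity circuit, adapted from [5]).** Let $a\ge2$ and $\ell=2a^2$. There are a space $\mathcal W$ of dimension at most $4a^24^a$ and unitaries $B_1,\dots,B_\ell$ on $\mathbb C^a\otimes\mathcal W$ such that
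$$B_\ell(S\otimes I)\cdots B_1(S\otimes I)\,\big(\phi\otimes|0\rangle\big)=(\det S)^{2a}\,\phi\otimes|0\rangle\tag{1}$$
for every $\phi\in\mathbb C^a$ and every complex $a\times a$ matrix $S$.

The second ingredient is the phase sweep [10]. Between queries, one basis state receives a phase that moves once around the circle in $T$ steps. If the sweep is slow enough, its eigenvalues are almost equally spaced, so its $d$-th power is almost a scalar. The two-level case is the revival theorem for electric quantum walks [12]. The adiabatic picture is the cyclic exchange of eigenvectors under a rank-one kick [13].

The sweep must be slow when some eigenvector barely overlaps the chosen state. For a random gate the smallest squared overlap is about $d^{-2}$, which leads to $T\approx d^2$ and to $d^3$ queries in total. Overlaps with a subspace of dimension $a$ are much less likely to be small. However, the argument for equal spacing needs a kick of rank one. Our construction reconciles these two requirements.

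## Unitary inputs in parameterized quantum circuits

As in Ref. [2], a circuit represents the function $h(U)=\langle0|\mathcal C(U)|0\rangle$. As coordinates of the input we take its transition probabilities,
$$x_{u,v}(U)=|\langle u|U|v\rangle|^2\in[0,1],$$
for known unit vectors $u,v$. We write $\bm x(U)$ for a finite list of these. A suitable list determines $U$ up to a phase.

If these numbers were available classically, we could use a single-qubit circuit $W(\bm x)$ made of fixed gates and *uploads* $e^{i\pi x_j\sigma_z}$. Such circuits are universal [2], and their depth is studied in Ref. [14]. Ref. [15] treats inputs given as fresh copies of a state, using resets. Here only forward queries to $U$ are available, and we ask what each upload costs.

## Results

We call the first $a$ basis states of $\mathbb C^d$ the *ports*. Let $P$ project onto their span $\mathbb C^a$, and let $Q=I-P$. The ancillas hold the memory $\mathcal W$ of Lemma 1 and a counter modulo $\ell=2a^2$.

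**Definition 2 (Re-uploading through $a$ ports).** On $\mathbb C^d\otimes\mathcal W\otimes\mathbb C^\ell$, set
$$G=Q\otimes I\otimes I+\sum_{s=0}^{\ell-1}B_{s+1}\otimes|s+1\bmod\ell\rangle\langle s|,$$
where each $B_s$ acts on $\mathbb C^a\otimes\mathcal W$ and vanishes on its orthogonal complement. Set
$$\Pi=P\otimes|0\rangle\langle0|\otimes|0\rangle\langle0|,\qquad Z(z)=I+(z-1)\Pi .$$
For $A\in SU(d)$, an even integer $T\geq 2$ and $\omega=e^{2\pi i/T}$, define
$$\mathcal C_A(U)=\prod_{t=0}^{2adT-1}Z(\omega^t)\,G\,(AU\otimes I),\tag{2}$$
with $t=0$ acting first. The circuit $\mathcal R_A(U)$ is $\mathcal C_A(U)$ with its first query deleted.

In words, whenever the register is on a port, the unitary $G$ performs the next gate of the small circuit and advances the counter. Elsewhere it does nothing.

**Theorem 1.** Let $2\le a\le d$ and $\varepsilon,\eta\in(0,1)$. There is a choice of $T$ for which $\mathcal R_A$ uses
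$$r(a)=2a+\lceil4\log_2a\rceil+3$$
ancilla qubits and
$$L\le25\,d^2\,(d/\eta)^{1/a}\ln(2d/\varepsilon)$$
queries, and has the following property. For every $U\in SU(d)$, it inverts $U$ with error $\varepsilon$ with probability at least $1-\eta$ over a Haar-random $A\in SU(d)$.

The proof is in Appendix C, and runs as follows. Amplitude that leaves the ports returns to them after a delay. The generating function of these first returns is an $a\times a$ matrix $S(\lambda)$. The gates $B_s$ act only at the returns, so they run the small circuit on the "input" $S(\lambda)$. By Eq. (1), one turn of the counter multiplies by the *scalar* $\det S(\lambda)^{2a}$. The relevant subspace therefore splits into $a$ independent systems with one port each, and the sweep applies to each of them. Their decay rates are those of the system with $a$ open ports. At fixed $a$ and $\eta$, these rates are at least of order $d^{-1-1/a}$. Finally, every input state lies in the sum of these $a$ systems, so no encoding step is needed.

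Fix $\varepsilon$ and $\eta$. For any $\alpha\in(0,1)$, Theorem 1 gives $\mathcal O(d^{2+\alpha}\log d)$ queries with $\mathcal O(1/\alpha)$ ancillas, whatever the dimension. For a gate on $n$ qubits, $\mathcal O(n/\log n)$ ancillas give $\mathcal O(d^2\log^2d)$ queries. For large $d$, the ancillas in both regimes are too few even to hold the input state. On the other hand, every circuit with the guarantee of Theorem 1 needs
$$L\ge(1-\eta)(1-\varepsilon)^2d^2-1$$
queries, however large its memory [8].

With logarithmically many ancillas, the randomness can be removed.

**Corollary 1.** For every $\varepsilon\in(0,1)$ there is a fixed circuit with $\mathcal O(\log(d/\varepsilon))$ ancillas and $\mathcal O(d^2\log(d/\varepsilon))$ queries that inverts every $U\in SU(d)$ with error $\varepsilon$.

The proof is in Appendix D. At inverse-polynomial error, this reduces the memory of Ref. [5] exponentially and costs one logarithmic factor in queries.

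Our second result returns to the representation of functions.

**Theorem 2.** Let $W(\bm x)$ be a single-qubit circuit with $K\ge1$ uploads, let $g(U)=\langle0|W(\bm x(U))|0\rangle$, and let $\varepsilon,\eta\in(0,1)$.

1. Let $2\le a\le d$, and let $\nu$ be any probability measure on $SU(d)$. There is a fixed circuit with $r(a)+2$ ancillas and $\mathcal O\big(Kd^2(d/\eta)^{1/a}\log^2(dK/\varepsilon)\big)$ queries such that $|h-g|\le\varepsilon$ outside a set of $\nu$-measure at most $\eta$.
2. There is a fixed circuit with $\mathcal O(\log(dK/\varepsilon))$ ancillas and $\mathcal O\big(Kd^2\log^2(dK/\varepsilon)\big)$ queries such that $|h-g|\le\varepsilon$ on all of $SU(d)$.

Consider the continuous functions $f:SU(d)\to\mathbb C$ with $|f|\le1$ that are invariant under global phases. The first family, at fixed $a$, is universal for them in $L^p(\nu)$ for $1\le p<\infty$. The second family is universal for them in the supremum norm.

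The proof is in Appendix E. In terms of the $m=d^2-1$ arguments, part 1 uses $\frac12\log_2m+\mathcal O(a)$ qubits. At fixed $\eta$, it spends $m^{1+1/(2a)}$ queries per upload, up to logarithms. Thus a function with a short single-qubit circuit on classical data remains efficient, relative to $m$, when the data arrive as a non-commuting black box.

## Conclusions

We have shown that a large memory is not needed to approach the optimal cost of reversing a gate. With one random gate and $r$ ancillas, the exponent of $d$ is $2+\mathcal O(1/r)$. Since the ancillas are restored, any algorithm that calls $U^\dagger$ can be made forward-only on these few extra qubits. This gives a quantitative version of the dense QSP proposed in Ref. [2].

Three questions remain open. We do not know whether an absolute constant number of ancillas allows $d^{2+o(1)}$ queries. Our results for all inputs use a width that grows with $\log(1/\varepsilon)$, and this growth may be avoidable at a similar query cost. Finally, a Haar-random $A$ is expensive to synthesize, and it would be useful to replace it by a short circuit.

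# Appendix

### A. Relevant theorems

**Theorem 3 (Single-qubit universality [2]).** Let $f:[0,1]^k\to\mathbb C$ be continuous with $|f|\le1$. Then $f$ is a uniform limit of functions $\langle0|W(\bm x)|0\rangle$, where $W$ is a product of fixed single-qubit gates and uploads $e^{i\pi x_j\sigma_z}$.

**Theorem 4 (Generalized QSP [16]).** Let $p$ be a polynomial of degree at most $N$ with $|p|\le1$ on the unit circle. There are $N+1$ gates on a control qubit with the following property. For every unitary $\Gamma$, interleaving them with $N$ controlled applications of $\Gamma$ gives a unitary whose upper-left block is $p(\Gamma)$.

**Theorem 5 (Truncated random unitaries [17]).** Let $V$ be Haar-random in $U(d)$, and let $1\le a<d$. The eigenvalues of a principal $(d-a)\times(d-a)$ block of $V$ have a joint density on the unit disc proportional to
$$\prod_{i<j}|z_i-z_j|^2\prod_j(1-|z_j|^2)^{a-1}.$$

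**Theorem 6 (Lower bound [8]).** For an $L$-query circuit with any memory, the entanglement fidelity with $U^\dagger$, averaged over Haar-random $U$, is at most $(L+1)/d^2$.

Inversion with error $\varepsilon$ implies fidelity at least $(1-\varepsilon)^2$. Averaging also over the random gate gives the lower bound quoted after Theorem 1.

### B. Proof of Lemma 1

We follow the amplitude amplification of Ref. [5] and keep track of its memory. It suffices to treat $S\in SU(a)$. Indeed, both sides of Eq. (1) are homogeneous polynomials of degree $2a^2$ in the entries of $S$. The identity therefore extends to $U(a)$ by homogeneity, and to all matrices because $U(a)$ is Zariski dense.

*Conjugation.* A fixed isometry identifies $\bar S$ with the action of $S^{\otimes(a-1)}$ on the antisymmetric space $\Lambda^{a-1}\mathbb C^a$ [18]. So $\bar S$ costs $a-1$ queries, one for each tensor factor. At the $j$-th query these factors lie in $\Lambda^{j-1}\mathbb C^a\otimes\mathbb C^a\otimes\Lambda^{a-1-j}\mathbb C^a$. The factors that are not being queried thus fit in dimension $4^a$.

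*A rotation.* Take three registers $\mathbb C^a$ and one qubit. Let $\Phi=a^{-1/2}\sum_i|ii\rangle$, $\Delta=\pi/(4a)$, $s=\sin\Delta$ and $c=\cos\Delta$. Choose a qubit state $|\chi\rangle$ with $\langle0|\chi\rangle=as$, which is possible because $as<1$. Define the isometries
$$E\phi=\phi_1\otimes\Phi_{23}\otimes|0\rangle,\qquad F\phi=\Phi_{12}\otimes\phi_3\otimes|\chi\rangle .$$
Writing $S_j$ for $S$ on register $j$, we have
$$E^\dagger F=sI,\qquad S_1E=ES,\qquad S_3F=FS,\qquad \bar S_2E=S_3^\dagger E,\qquad \bar S_2S_1F=F .$$
The maps $E'=(E-sF)/c$ and $F'=(F-sE)/c$ are isometries, with ranges orthogonal to those of $F$ and $E$, respectively. Put
$$\alpha_0=ES\phi,\qquad\alpha_1=S_1F'\phi,\qquad\beta_0=S_3^\dagger E'S\phi,\qquad\beta_1=F\phi .$$
The relations above give
$$\bar S_2\alpha_0=c\beta_0+s\beta_1,\qquad\bar S_2\alpha_1=\frac{\beta_1-s\bar S_2\alpha_0}{c}=-s\beta_0+c\beta_1.\tag{3}$$

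*One query sends $\beta_j$ to $\alpha_j$.* The vector $\beta_1$ lies in the range of $F$, and $\beta_0$ is orthogonal to that range. Record this alternative coherently in a flag qubit.

- On the branch of $\beta_1$, apply a fixed unitary taking $F$ to $F'$, then query register 1. The result is $\alpha_1$.
- On the branch of $\beta_0$, query register 3, then apply a fixed unitary taking $E'$ to $E$. The result is $\alpha_0$.

Swaps controlled by the flag let both branches share one uncontrolled query. Since $\alpha_0$ lies in the range of $E$ and $\alpha_1$ is orthogonal to it, a fixed gate erases the flag.

*The circuit.* Query $\phi$ and apply $E$, which gives $\alpha_0$. Apply $\bar S_2$ a total of $2a$ times, with the one-query step between consecutive applications. By Eq. (3) the total rotation angle is $2a\Delta=\pi/2$, so the final state is $F\phi$. A fixed gate returns it to $\phi\otimes|0\rangle$. The number of queries is $1+2a(a-1)+(2a-1)=2a^2$.

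At each query, the systems that are not queried lie in a subspace of dimension at most $4\cdot a^2\cdot4^a$ that does not depend on $S$ or $\phi$. Embed all these subspaces in one space $\mathcal W$ of that dimension. Each step between queries is then an isometry on the span of the states that occur, and it extends to a unitary $B_j$ on $\mathbb C^a\otimes\mathcal W$. ∎

### C. Proof of Theorem 1

We begin with the sweep of Ref. [10]. We need an explicit error bound, so we give a proof. Its invariance argument extends the one used for two levels in Ref. [12]. Eigenvalues are always listed with algebraic multiplicity.

**Lemma 2 (Phase sweep).** Let $X\in U(D)$, let $v$ be a unit vector, and let $Z_v(z)=I+(z-1)|v\rangle\langle v|$. Suppose that the eigenvalues $\xi_1,\dots,\xi_D$ of $Z_v(0)X$ lie in the open unit disc. For $\omega=e^{2\pi i/T}$, put
$$M=Z_v(\omega^{T-1})X\cdots Z_v(\omega)X\,Z_v(1)X .$$
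Then
$$\big\Vert M^D-(-1)^{D+T}(\det X)^TI\big\Vert\le2\sum_j|\xi_j|^T .$$

*Proof.* Let $M(z)=Z_v(\omega^{T-1}z)X\cdots Z_v(z)X$ and $q(\mu,z)=\det(\mu-M(z))$. The coefficients of $q$ in $\mu$ are, up to sign, traces of exterior powers of $M(z)$. Each exterior power of $Z_v(z)$ has degree at most one in $z$, so $q$ has degree at most $T$ in $z$. Replacing $z$ by $\omega z$ permutes the factors of $M(z)$ cyclically and leaves $q$ unchanged. Hence
$$q(\mu,z)=q_0(\mu)+z^Tq_1(\mu),\qquad q_0(\mu)=q(\mu,0)=\prod_j(\mu-\xi_j^T).$$

Let $|z|=|\mu|=1$. The matrix $M(z)$ is unitary with determinant $z^T\det M$, so
$$q(\mu,z)=(-\mu)^Dz^T\det M\;\overline{q(\mu,z)} .$$
Comparing the coefficients of $z^T$ gives $q_1(\mu)=(-\mu)^D\det M\;\overline{q_0(\mu)}$.

Now let $\mu$ be an eigenvalue of $M$, and put $w_j=1-\xi_j^T\bar\mu$. The equation $q_0(\mu)+q_1(\mu)=0$ becomes
$$\mu^D=(-1)^{D-1}\det M\prod_j\frac{\bar w_j}{w_j}.$$
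Since $|w_j-1|=|\xi_j|^T<1$, we have $|\bar w_j/w_j-1|=2|\sin\arg w_j|\le2|\xi_j|^T$. Also $\det M=(-1)^{T-1}(\det X)^T$. The bound therefore holds for each eigenvalue, and it holds in norm because $M$ is normal. ∎

Next we recall two identities for first returns, which are standard in the theory of Schur functions [19]. For $X\in U(D)$ and an orthogonal projector $P_0$ of rank $b$, let $Q_0=I-P_0$. For $|\lambda|<1/2$, the *first-return function* is the following operator on the range of $P_0$:
$$S(\lambda)=\sum_{t\ge1}\lambda^tP_0X(Q_0X)^{t-1}P_0 .$$

**Lemma 3 (First returns).** Let $\xi_1,\dots,\xi_D$ be the eigenvalues of $Q_0X$. On the range of $P_0$,
$$P_0(I-\lambda X)^{-1}P_0=\sum_{j\ge0}S(\lambda)^j,\tag{4}$$
$$\det S(\lambda)=(-1)^{D-b}\det X\prod_{j=1}^D\frac{\lambda-\bar\xi_j}{1-\xi_j\lambda}.\tag{5}$$

*Proof.* For Eq. (4), insert $I=P_0+Q_0$ between the factors of $P_0X^tP_0$, and group the terms by the positions of $P_0$. The series converge absolutely for $|\lambda|<1/2$.

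For Eq. (5), write $\lambda X-Q_0$ in blocks with respect to $P_0$ and $Q_0$. Its lower-right block has determinant $(-1)^{D-b}\prod_j(1-\xi_j\lambda)$, and the Schur complement of that block is $S(\lambda)$. Finally,
$$\det(\lambda X-Q_0)=\det X\,\det\big(\lambda-(Q_0X)^\dagger\big)=\det X\prod_j(\lambda-\bar\xi_j).\qquad∎$$

The following lemma is the main step. It feeds a first-return function into a query algorithm, in a spirit similar to the composition of transducers [20].

**Lemma 4 (Reduction to one port).** Let $V\in SU(d)$, and suppose that the eigenvalues $\zeta_1,\dots,\zeta_d$ of $QV$ lie in the open unit disc. Let $X=G(V\otimes I)$. Let $v_1,\dots,v_a$ be an orthonormal basis of the range of $\Pi$, and put
$$\mathcal K_i=\operatorname{span}\{X^tv_i:t\ge0\},\qquad X_i=X|_{\mathcal K_i}.$$

1. The spaces $\mathcal K_i$ are mutually orthogonal. Each is invariant under $X$ and $Z(z)$, and $Z(z)$ acts on it as $Z_{v_i}(z)$.
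2. Each $\mathcal K_i$ has dimension $2ad$, and $\det X_i=-1$. The eigenvalues of $Z_{v_i}(0)X_i$ are $\zeta_1,\dots,\zeta_d$, each repeated $2a$ times.
3. The range of $J$ is contained in $\mathcal K_1\oplus\dots\oplus\mathcal K_a$.

*Proof.* Let $S(\lambda)$ be the first-return function of $V$ for the projector $P$. Write $\hat P=P\otimes I\otimes I$ and $G=(I-\hat P)+B$, where $B$ is the sum in Definition 2. Then
$$(I-\hat P)X=QV\otimes I,\qquad\hat PX=B\,(PV\otimes I).$$
So the first-return function of $X$ for $\hat P$ is $\hat S(\lambda)=B\,(S(\lambda)\otimes I)$.

The operator $\hat S(\lambda)$ advances the counter by one. Thus $\Pi\hat S(\lambda)^j\Pi=0$ unless $\ell$ divides $j$. By Eq. (1), which does not require $S$ to be unitary,
$$\hat S(\lambda)^\ell\,\Pi=\beta(\lambda)\,\Pi,\qquad\beta(\lambda)=\det S(\lambda)^{2a}.$$
Apply Eq. (4) to $X$ and $\hat P$, and multiply by $\Pi$ on both sides. This gives
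$$\Pi(I-\lambda X)^{-1}\Pi=\frac{\Pi}{1-\beta(\lambda)}.\tag{6}$$

*Part 1.* By Eq. (6), every $\Pi X^t\Pi$ with $t\ge0$ is a multiple of $\Pi$. Taking adjoints gives the same for $t<0$. Hence $\langle X^tv_i,X^{t'}v_j\rangle=0$ whenever $i\ne j$, so the $\mathcal K_i$ are orthogonal. In particular, $\Pi$ acts on $\mathcal K_i$ as $|v_i\rangle\langle v_i|$. Invariance under $X$ holds by definition.

*Part 2.* We first show that $Z_{v_i}(0)X_i$ has no eigenvalue of modulus one. Suppose that $Z_{v_i}(0)X_i\psi=\xi\psi$ with $|\xi|=1$ and $\psi\in\mathcal K_i$. The projector $Z_{v_i}(0)$ then preserves the norm of $X_i\psi$, so $X_i\psi=\xi\psi$ and $\psi\perp v_i$. Thus $\psi$ is orthogonal to every $X^tv_i$, and $\psi=0$.

Let $D=\dim\mathcal K_i$, and let $\xi_1,\dots,\xi_D$ be the eigenvalues of this contraction, all in the open unit disc. By Eqs. (4) and (6), the first-return function of $X_i$ for $|v_i\rangle\langle v_i|$ equals $\beta(\lambda)$. Applying Eq. (5) to $X_i$ and to $V$ gives
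$$(-1)^{D-1}\det X_i\prod_{j=1}^D\frac{\lambda-\bar\xi_j}{1-\xi_j\lambda}=\prod_{j=1}^d\left(\frac{\lambda-\bar\zeta_j}{1-\zeta_j\lambda}\right)^{2a}.$$
This is an identity of rational functions. Each fraction has one zero and no pole in the open unit disc. Comparing zeros gives $D=2ad$ and the stated eigenvalues. Comparing the remaining constants gives $\det X_i=-1$.

*Part 3.* The gate $G$ fixes $JQ\psi$, so $JQ\psi=XJV^\dagger Q\psi$. Therefore $J\psi=JP\psi+XJ(V^\dagger Q)\psi$. Iterating $N$ times,
$$J\psi=\sum_{t=0}^{N-1}X^tJP(V^\dagger Q)^t\psi+X^NJ(V^\dagger Q)^N\psi .$$
The range of $JP$ is the range of $\Pi$, so the sum lies in $\bigoplus_i\mathcal K_i$. The last term tends to zero, because $V^\dagger Q=(QV)^\dagger$ has spectral radius below one. ∎

It remains to keep the $\zeta_j$ away from the unit circle.

**Lemma 5 (Decay with $a$ ports).** Let $1\le a\le d$, let $V$ be Haar-random in $SU(d)$, and put
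$$\kappa=\frac{a}{\mathrm e\,d}\Big(\frac\eta d\Big)^{1/a}.$$
With probability at least $1-\eta$, every eigenvalue $\zeta$ of $QV$ satisfies $|\zeta|^2\le1-\kappa$.

*Proof.* The case $a=d$ is trivial. The moduli do not change when $V$ is multiplied by a phase, so we may take $V$ Haar-random in $U(d)$. The eigenvalues of $QV$ are $a$ zeros together with those described in Theorem 5.

Following Ref. [21], expand the Vandermonde determinant in that density and integrate over the angles. Only the diagonal terms survive. The numbers $y=1-|z|^2$ are then distributed, up to their order, as independent variables $y_1,\dots,y_{d-a}$, where $y_j$ has density proportional to $y^{a-1}(1-y)^{j-1}$.

This is the law of the $a$-th smallest among $a+j-1\le d$ independent uniform variables in $[0,1]$. Hence
$$\Pr[y_j<\kappa]\le\binom da\kappa^a\le\Big(\frac{\mathrm e\,d\,\kappa}a\Big)^a=\frac\eta d .$$
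A union bound over $j$ finishes the proof. ∎

*Proof of Theorem 1.* Fix $U$. The matrix $V=AU$ is Haar-random in $SU(d)$, so the event of Lemma 5 has probability at least $1-\eta$. Assume that it holds.

Let $X=G(V\otimes I)$ and $M=Z(\omega^{T-1})X\cdots Z(1)X$. Then $\mathcal C_A(U)=M^{2ad}$. By parts 1 and 2 of Lemma 4, Lemma 2 applies on each $\mathcal K_i$ with $D=2ad$. The scalar in Lemma 2 equals one, because $D$ and $T$ are even and $\det X_i=-1$. The spaces $\mathcal K_i$ are orthogonal and invariant, and their sum contains the range of $J$. Therefore
$$\Vert(\mathcal C_A(U)-I)J\Vert\le4a\sum_{j=1}^d|\zeta_j|^T\le4ad\,e^{-\kappa T/2}.$$
Since $\mathcal R_A(U)=\mathcal C_A(U)(U^\dagger\otimes I)$, we have
$$\mathcal R_A(U)J-JU^\dagger=(\mathcal C_A(U)-I)JU^\dagger ,$$
and this has the same norm.

Let $T$ be the least even integer with $T\ge(2/\kappa)\ln(4ad/\varepsilon)$. The error is then at most $\varepsilon$, and
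$$L<2adT\le4\mathrm e\,d^2(d/\eta)^{1/a}\ln(4ad/\varepsilon)+4ad\le25\,d^2(d/\eta)^{1/a}\ln(2d/\varepsilon).$$
The last step uses $a\le d$, $\ln(4ad/\varepsilon)\le2\ln(2d/\varepsilon)$ and $\ln(2d/\varepsilon)\ge\ln4$.

The ancilla space has dimension $\ell\dim\mathcal W\le8a^44^a$. It fits in $r(a)$ qubits, with $G$ and $Z(z)$ acting trivially on unused levels. ∎

Applying Lemma 2 directly to $V$, together with Lemma 5 at $a=1$, gives the entry of Table I for the plain sweep.

### D. Proof of Corollary 1

Put $\eta=\varepsilon^2/16$ and $a=\lceil\log_2(d/\eta)\rceil$. If $a>d$, use Lemma 1 in dimension $d$ and delete its first query. This is an exact inverter with fewer than $2d^2$ queries and $\mathcal O(d)=\mathcal O(\log(d/\varepsilon))$ ancillas.

Otherwise, apply Theorem 1 with error $\varepsilon/4$. Since $(d/\eta)^{1/a}\le2$, we have $L=\mathcal O(d^2\log(d/\varepsilon))$. The error
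$$\delta_A(U)=\Vert\mathcal R_A(U)J-JU^\dagger\Vert$$
is at most 2 and is $(L+1)$-Lipschitz in $U$. Put $\rho=\varepsilon/(4L+4)$. By the usual volume bound, $SU(d)$ has a $\rho$-net with at most $(3/\rho)^{2d^2}$ points.

Let $N$ be the least power of two above $6d^2\eta^{-1}\ln(3/\rho)$, and draw independent Haar-random gates $A_1,\dots,A_N$. Fix a point of the net. By the Chernoff bound, the probability that at least $2\eta N$ of the gates have error above $\varepsilon/4$ there is at most $e^{-\eta N/3}$. By a union bound, some choice of the gates avoids this event at every point of the net. Fix that choice. For every $U\in SU(d)$, all but at most $2\eta N$ indices then satisfy $\delta_{A_i}(U)\le\varepsilon/2$.

Add $\log_2N=\mathcal O(\log(d/\varepsilon))$ ancillas, and put them in uniform superposition with Hadamard gates. Run $\mathcal R_A$ with each occurrence of $A$ replaced by $\sum_iA_i\otimes|i\rangle\langle i|$, and repeat the Hadamard gates. The queries remain uncontrolled. On any unit input vector, the squared error is at most
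$$\frac1N\sum_i\delta_{A_i}(U)^2\le\frac{\varepsilon^2}4+8\eta<\varepsilon^2 .\qquad∎$$

### E. Proof of Theorem 2

*One upload from $U$ and $U^\dagger$.* This step is a standard use of QSP [3, 16]. For the coordinate $x=x_{u,v}(U)$, let
$$\Gamma=(2|v\rangle\langle v|-I)\,U^\dagger\,(2|u\rangle\langle u|-I)\,U .$$
A direct computation gives $\frac14(2+\Gamma+\Gamma^\dagger)v=xv$. To control $\Gamma$ it suffices to control the two reflections, so all calls to $U$ and $U^\dagger$ stay uncontrolled.

Let $\delta=\varepsilon^2/(8K^2)$. Truncating and rescaling the Taylor series gives polynomials $p_\pm$ of degree at most $N=\mathcal O(\log(1/\delta))$ such that
$$|p_\pm(y)|\le1,\qquad|p_\pm(y)-e^{\pm i\pi y}|\le\delta\qquad(0\le y\le1).$$
Apply Theorem 4 to the polynomial $z^Np_\pm\big((2+z+z^{-1})/4\big)$, and then apply $\Gamma^{-N}$. On the input $v\otimes|0\rangle$, the output has overlap $p_\pm(x)$ with $v\otimes|0\rangle$. It is therefore within $\sqrt{2\delta}=\varepsilon/(2K)$ of $e^{\pm i\pi x}\,v\otimes|0\rangle$.

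A second ancilla serves as the qubit of $W$. Let its basis state select the sign, by controlling the single-qubit gates of Theorem 4. Prepare $v$ from $|0\rangle$ beforehand, and undo this preparation afterwards. This performs the upload $e^{i\pi x\sigma_z}$ and restores all other registers, with error at most $\varepsilon/(2K)$. The whole of $W$ is thus implemented with error $\varepsilon/2$, using $K'=\mathcal O(K\log(2K/\varepsilon))$ calls to $U$ and $U^\dagger$.

*Removing the inverses.* Replace each call to $U^\dagger$ by an inverter with error $\varepsilon/(2K')$, always on the same ancillas. In the ideal circuit these ancillas stay in $|0\rangle$. A telescoping sum therefore bounds the additional error by $\varepsilon/2$.

Using Corollary 1 as the inverter proves part 2. For part 1, use Theorem 1 with the same $A$ in every call, so that a single event of probability at least $1-\eta$ covers all calls. By Fubini's theorem, some fixed $A$ fails only on a set of inputs of $\nu$-measure at most $\eta$.

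*Universality.* Let $u$ and $v$ range over a finite set of unit vectors whose projectors span all $d\times d$ matrices. Then $\bm x(U)$ determines the map $Y\mapsto UYU^\dagger$, and hence $U$ up to a phase. By compactness, $f=\tilde f\circ\bm x$ for a continuous function $\tilde f$ on the image of $\bm x$. Extend $\tilde f$ to the cube by Tietze's theorem, and compose it with the radial retraction onto the closed unit disc.

Theorem 3 now gives circuits $W$ whose functions $g$ converge uniformly to $f$. Part 2 yields universality in the supremum norm. Since $|h-g|\le2$ everywhere, part 1 gives
$$\Vert h-g\Vert_{L^p(\nu)}\le\varepsilon+2\eta^{1/p},$$
which can be made arbitrarily small at fixed $a$. ∎
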